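# Context-Free Grammar Constraints Need Linearizations of Cubic Size in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesant, Quimper, Rousseau and Sellmann proved that a grammar constraint on $n$ variables, given by $g$ productions in Chomsky Normal Form, has an exact linearization with $O(gn^3)$ inequalities. We prove that this size is optimal in the worst case, up to a constant factor, even if any fixed integrality gap is tolerated. For one fixed unambiguous grammar over two letters and all large $n$, every linearization with gap at most $\alpha$ needs $n^3/(2\alpha)^{O(1)}$ inequalities. For all large $g$ and $n$ we obtain the worst-case bound $gn^3/(2\alpha)^{O(1)}$ over an alphabet that grows with $g$. Two letters suffice when $g$ is bounded by a fixed polynomial in $n$. As an application, exact linearizations of correctly bracketed expressions of even length $n$ need $\Theta(n^3)$ inequalities as soon as there are two kinds of brackets.

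**Keywords:** grammar constraints, polytope, extension complexity, integrality gap

## 1 Introduction

A grammar constraint requires a sequence of variables to spell a word of a given context-free language. To use it in an integer program one must replace it by linear constraints, which should be both tight and few. Pesant, Quimper, Rousseau and Sellmann [13] settled tightness: the linearization of Côté et al. [5] has only integer extreme points. This also follows from the polyhedral theory of dynamic programming of Martin, Rardin and Campbell [10]. The linearization has since been applied to multi-activity shift scheduling [6] and to polytopes of permutation groups [8], and Tiwary [15] has studied polytopes of formal languages in general.

For $g$ productions and $n$ variables the linearization has $O(gn^3)$ inequalities. One might hope for fewer. For a fixed grammar the convex hull of the words has dimension only $O(n)$, and words can be recognized in subcubic time [16]. The hardness results for recognition [1] are conditional and concern running time, not linear programs.

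In this paper we complete the theorem of [13] by showing that its linearization has optimal worst-case size. The lower bound is unconditional, and it allows arbitrary auxiliary variables and real coefficients. It also covers inexact linearizations. For one fixed grammar over two letters, size $o(n^3)$ forces an unbounded integrality gap, and size $n^{3-\delta}$ forces a gap of $n^{\Omega(\delta)}$. The factor $g$ is necessary as well: for all large $g$ if the alphabet may grow, and for polynomially bounded $g$ over two letters. We know of no earlier cubic lower bound for the word polytope of a fixed grammar, even for exact linearizations.

The closest lower bounds concern other polytopes. Pelleriti and Pokutta have proved a near-cubic bound for spanning trees [11] and exponential bounds for many approximation problems [12]. The general theorems of [4, 9, 12] lose a constant factor in the exponent, whereas we can afford only a constant factor in the size.

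We borrow several tools. The reduction to nonnegative rank is from [17, 3], and the hyperplane separation argument is as in [14]. Randomly planted signed densities appear in [4], the decomposition into spread pieces follows [7, 9], and we use a small-bias set from [2]. The particular difficulty here is that a linear cost on words has only $O(n)$ coefficients, so it cannot charge arbitrarily for pairs of positions. A grammar can, however, mark the *sum* of two positions. We show that costs on such sums are already hard.

## 2 Basic Concepts

We write $[n]=\{1,\dots,n\}$. A context-free grammar $G=(\Sigma,N,P,S_0)$ has alphabet $\Sigma$, non-terminals $N$, productions $P$ and start symbol $S_0$. Its language is $L_G$ and its size is $|G|=|P|$. It is in *Chomsky Normal Form* if every production has the form $A\to BC$ or $A\to a$. It is *unambiguous* if no word has two parse trees.

**Definition 1 (Word Polytope).** The incidence vector of $w\in\Sigma^n$ is the vector in $\{0,1\}^{[n]\times\Sigma}$ whose entry $(i,a)$ is 1 exactly when $w_i=a$. The *word polytope* $\mathcal P_n(G)$ is the convex hull of the incidence vectors of the words in $L_G\cap\Sigma^n$.

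**Definition 2 (Linearization and Gap).** Let $\mathcal P\subseteq\mathbb R^D$ be a 0/1 polytope. A *linearization of size $r$* consists of a polyhedron $Q$, described by $r$ inequalities and any number of equations, and an affine map $\pi$ with $\mathcal P\subseteq\pi(Q)$. It is *exact* if $\pi(Q)=\mathcal P$. For $\alpha\ge1$, it has *gap at most $\alpha$* if

$$c^T\pi(y)\ \ge\ \frac1\alpha\min_{v\in\mathcal P}c^Tv\qquad\text{for all }y\in Q\text{ and }c\in\{0,1\}^D .$$

The least size of an exact linearization is the *extension complexity* $\operatorname{xc}(\mathcal P)$. The least size of a linearization with gap at most $\alpha$ is $\operatorname{xc}_\alpha(\mathcal P)$.

Clearly $\operatorname{xc}_\alpha(\mathcal P)\le\operatorname{xc}(\mathcal P)$. Asking for the guarantee on 0/1 costs alone only strengthens a lower bound. Extension complexity does not increase when we pass to a face or an affine image.

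### 2.1 Known Bounds on Linearizations

The linearization IP-CF of [13] has at most $|G|n^3$ variables, and its only inequalities are sign constraints. Its integer points are the parse trees, and the word is read from the variables of the leaves. The integrality theorem [13, Theorem 2] therefore gives the following bound.

**Theorem 1 ([13]).** *For every grammar $G$ in Chomsky Normal Form, $\operatorname{xc}(\mathcal P_n(G))\le|G|n^3$.*

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the easy direction of the factorization theorem [17, 3].

**Lemma 1.** *Let $\mathcal P$ be a 0/1 polytope with vertex set $V$, where $|V|\ge2$. Let $\mathcal C$ be a set of 0/1 vectors with $c^Tv\ge1$ for all $c\in\mathcal C$ and $v\in V$. Then the matrix $(c^Tv-1/\alpha)_{c\in\mathcal C,\,v\in V}$ has nonnegative rank at most $2\operatorname{xc}_\alpha(\mathcal P)$.*

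*Proof.* Take a linearization with gap at most $\alpha$ and inequalities $h_1(y)\ge0,\dots,h_r(y)\ge0$. For $c\in\mathcal C$, the function $c^T\pi(y)-1/\alpha$ is nonnegative on $Q$. By Farkas' lemma it agrees on $Q$ with a nonnegative combination of $1,h_1,\dots,h_r$. Evaluating at one preimage of each vertex bounds the nonnegative rank by $r+1$.

It remains to see that $r\ge1$. Otherwise $\pi(Q)$ is an affine space containing two distinct points. Some coordinate is then unbounded below on it, which contradicts the gap condition for a unit cost vector. □

## 3 Linearization of Pairwise Sums

Fix an integer $k\ge2$. In this section, all constants hidden by $O(\cdot)$ depend only on $k$.

**Definition 3 (Forms and Tests).** Let $\mathcal F_k$ be the set of linear forms $x_a$ for $a\in[k]$ and $x_a+x_b$ for $1\le a<b\le k$. A *test* on a finite set $X\subseteq\mathbb Z^k$ is a function on $X$ of the shape

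$$c(x)=|\{\ell\in\mathcal F_k:\ \ell(x)\in B_\ell\}|,\qquad B_\ell\subseteq\mathbb Z,$$

that satisfies $c(x)\ge1$ for all $x\in X$.

There are finitely many tests on $X$, and their values are at most $k^2$.

*Example 1.* Let $k=3$, and regard two sets $A_1,A_2\subseteq\mathbb Z$ as colors. Charge one unit for each coordinate outside $A_1\cup A_2$, and one unit for each pairwise sum in $(A_1+A_1)\cup(A_2+A_2)$. This is a test, because among three colored coordinates two share a color. Any two coordinates on their own can have different colors. Our proof shows that, for suitable random colors, a small linear program cannot see much more than this.

**Theorem 2.** *There is a constant $C_k$ with the following property. For every finite nonempty $X\subseteq\mathbb Z^k$ and every $\alpha\ge1$, the matrix $(c(x)-1/\alpha)$, indexed by the tests $c$ on $X$ and the points $x\in X$, has nonnegative rank at least $|X|/(2\alpha)^{C_k}$.*

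We construct a random test together with random signed weights on $X$. The whole matrix will have expected weight at most $-|X|/(2\alpha)$, while each rank-one term will have expected weight at least $-(2\alpha)^{O(1)}$.

### 3.1 A Sampler with a Small Sumset

Put $K=2k$ and $d=8K+1$. Let $\mathbb T=\mathbb R/\mathbb Z$, give $\mathbb T^d$ the uniform probability measure, and write $e(t)=\exp(2\pi\mathrm it)$. Throughout, $L$ is an integer larger than a suitable constant depending on $k$.

**Lemma 2.** *There are a closed set $\Gamma\subseteq\mathbb T^d$ and a continuous function $f:\mathbb T^d\to[0,L^{2d}]$ with $\int f=1$ such that the following hold.*

*(a) $\int_{\mathbb T^d\setminus\Gamma}f=O(1/L)$ and $\operatorname{vol}(\Gamma+\Gamma)=O(1/L)$.*

*(b) Let $(w_z)$ be a finitely supported probability distribution on $\mathbb Z$ with $w_z\le\delta$ for all $z$. For independent uniform $\theta,\varphi\in\mathbb T^d$,*

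$$\Pr\Big[\ \Big|\sum_zw_zf(z\theta+\varphi)-1\Big|>\frac1L\ \Big]\ \le\ L^{O(1)}\delta^{K}.$$

*Proof.* Put $H=L^2$ and consider the Fejér kernel

$$F(t)=\sum_{|j|<H}\Big(1-\frac{|j|}H\Big)e(jt)=\frac1H\Big(\frac{\sin\pi Ht}{\sin\pi t}\Big)^2 .$$

It satisfies $0\le F\le H$ and $\int F=1$. Moreover $F(t)\le1/(4Ht^2)$ for $0<|t|\le1/2$, so its mass outside $[-1/L,1/L]$ is at most $1/(2L)$.

Choose a prime $p$ with $L^{2K}\le p\le2L^{2K}$. Following the powering construction of [2], take the points

$$\rho(s,y)=\tfrac1p\,(s,\,sy,\,\dots,\,sy^{d-1})\in\mathbb T^d,\qquad s,y\in\mathbb Z/p\mathbb Z .$$

Define

$$f(u)=\frac1{p^2}\sum_{s,y}\ \prod_{i=1}^dF\big(u_i-\rho(s,y)_i\big),\qquad \Gamma=\bigcup_{s,y}\Big(\rho(s,y)+\big[-\tfrac1L,\tfrac1L\big]^d\Big).$$

Then $0\le f\le L^{2d}$ and $\int f=1$, and the mass of $f$ outside $\Gamma$ is at most $d/(2L)$. The set $\Gamma+\Gamma$ is a union of at most $p^4$ cubes of side $4/L$. Its volume is thus at most $16L^{8K}(4/L)^d=16\cdot4^d/L$. This proves (a).

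The Fourier coefficients of $f$ vanish outside $\Xi=\mathbb Z^d\cap(-H,H)^d$. A nonzero $\xi\in\Xi$ is nonzero modulo $p$. The average of $e(-\xi\cdot\rho(s,y))$ over $s$ is zero unless $y$ is a root of $\sum_i\xi_iy^{i-1}$ modulo $p$, and there are fewer than $d$ roots. Hence

$$|\hat f(\xi)|\le d/p\le1\qquad\text{for }\xi\in\Xi\setminus\{0\}.\tag{1}$$

With $S(t)=\sum_zw_ze(zt)$ we have

$$\sum_zw_zf(z\theta+\varphi)-1=\sum_{\xi\in\Xi\setminus\{0\}}\hat f(\xi)\,e(\xi\cdot\varphi)\,S(\xi\cdot\theta).\tag{2}$$

Let $\gamma=1/(2L|\Xi|)$, and call $\xi\in\Xi\setminus\{0\}$ *bad* if $|S(\xi\cdot\theta)|>\gamma$. Since $\int|S|^2=\sum_zw_z^2\le\delta$, each $\xi$ is bad with probability at most $\delta/\gamma^2$.

If $\xi^1,\dots,\xi^K$ are linearly independent, then $(\xi^1\cdot\theta,\dots,\xi^K\cdot\theta)$ is uniform on $\mathbb T^K$, because every nontrivial character of this vector has mean zero. So the probability that there are $K$ linearly independent bad vectors is at most $(|\Xi|\delta/\gamma^2)^K\le L^{O(1)}\delta^K$.

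Otherwise the bad vectors lie in a subspace of dimension $K-1$. This subspace projects injectively onto some $K-1$ coordinates, so there are at most $(2H)^{K-1}$ bad vectors. By (1) and $|S|\le1$, the absolute value of (2) is then at most

$$|\Xi|\gamma+(2H)^{K-1}\frac dp\ \le\ \frac1{2L}+\frac{2^{K-1}d}{L^2}\ \le\ \frac1L .$$

This proves (b). □

### 3.2 A Random Test and Signed Weights

We use $k-1$ colors. For every color $j\in[k-1]$ choose $\theta_j,\varphi_{1j},\dots,\varphi_{kj}\in\mathbb T^d$, all independent and uniform. For $x\in\mathbb Z^k$ put

$$u_{aj}(x)=x_a\theta_j+\varphi_{aj}.$$

Let $\chi_a(x)$ indicate that $u_{aj}(x)\notin\Gamma$ for every $j$. For $a<b$, let $\chi_{ab}(x)$ indicate that $u_{aj}(x)+u_{bj}(x)\in\Gamma+\Gamma$ for some $j$. Define

$$c(x)=\sum_a\chi_a(x)+\sum_{a<b}\chi_{ab}(x).\tag{3}$$

For each outcome of the random choices, $\chi_a$ depends only on $x_a$, and $\chi_{ab}$ depends only on $x_a+x_b$. If all $\chi_a(x)$ vanish, then each $a\in[k]$ has a color $j$ with $u_{aj}(x)\in\Gamma$. Two indices $a<b$ share such a color, and then $\chi_{ab}(x)=1$. So (3) is always a test.

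Next we define the weights. For $I\subsetneq[k]$, let $\nu_I(x)$ be the average, over all injections $\sigma:I\to[k-1]$, of the product

$$\prod_{a\in I}f\big(u_{a\sigma(a)}(x)\big).\tag{4}$$

In particular $\nu_\emptyset=1$. Put $\eta_I=(-1)^{k-1-|I|}$ and $\varepsilon=4k/L\le1$, and define

$$\mu(x)=\sum_{I\subsetneq[k]}(\eta_I+\varepsilon)\,\nu_I(x).$$

Note that $|\mu(x)|\le L^{O(1)}$. The signs are chosen so that, for every $J\subsetneq[k]$ and all real numbers $(y_I)_{I\subseteq J}$,

$$\sum_{I\subsetneq[k]}\eta_I\,y_{I\cap J}=y_J.\tag{5}$$

Indeed, the sum over all $I\subseteq[k]$ vanishes, as we see by toggling a fixed element outside $J$. The omitted term $I=[k]$ equals $-y_J$.

**Lemma 3.** *For every $x\in\mathbb Z^k$ we have $\mathbb E[\mu(x)]\ge1$ and $\mathbb E[\mu(x)c(x)]\le O(1/L)$.*

*Proof.* Fix $x$ and drop it from the notation. Because of the shifts $\varphi_{aj}$, the points $u_{aj}$ are independent and uniform. Thus $\mathbb E[\nu_I]=1$, and (5) gives $\mathbb E[\mu]=1+(2^k-1)\varepsilon\ge1$.

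The terms with the factor $\varepsilon$ contribute at most $2^kk^2\varepsilon=O(1/L)$ to $\mathbb E[\mu c]$. It remains to bound $\sum_I\eta_I\mathbb E[\nu_Ic]$.

The indicator $\chi_a$ depends only on $u_{a1},\dots,u_{a,k-1}$, so $\mathbb E[\nu_I\chi_a]=\mathbb E[\nu_{I\cap\{a\}}\chi_a]$. By (5) and Lemma 2(a),

$$\sum_{I\subsetneq[k]}\eta_I\,\mathbb E[\nu_I\chi_a]=\mathbb E[\nu_{\{a\}}\chi_a]\le\int_{\mathbb T^d\setminus\Gamma}f=O(1/L).$$

Now fix $a<b$ and a color $j$. Since $\sigma$ is injective, the product (4) involves at most one of $u_{aj}$ and $u_{bj}$. Their sum is therefore uniform and independent of the product. Summing over $j$ gives

$$0\le\mathbb E[\nu_I\chi_{ab}]\le(k-1)\operatorname{vol}(\Gamma+\Gamma)=O(1/L)$$

for every $I$. Adding these estimates proves the lemma. □

Write $\mu(M)=\sum_{x\in M}\mu(x)$. The key fact is that the expected negative part of $\mu(M)$ is bounded independently of the size of $M$.

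**Lemma 4.** *For every finite $M\subseteq\mathbb Z^k$ we have $\mathbb E[\max\{0,-\mu(M)\}]\le L^{O(1)}$.*

*Proof.* Let $m=|M|\ge1$. We first find a nonempty subset $M'\subseteq M$, depending only on $M$, such that

$$\Pr[\mu(M')<0]\le L^{O(1)}m^{-2}.\tag{6}$$

Put $s=m^{1/k}$. Consider all pairs $(J,M')$ where $J\subseteq[k]$ and $M'$ is obtained from $M$ by fixing the coordinates in $J$ to some values. Choose a pair that maximizes $|M'|s^{|J|}$, and among these one with $|J|$ smallest. The pair $(\emptyset,M)$ has value $m$, and pairs with $J=[k]$ have value at most $m$. Hence $M'\ne\emptyset$ and $J\ne[k]$. By maximality,

$$|\{x\in M':x_a=z\}|\le|M'|/s\qquad\text{for all }a\notin J,\ z\in\mathbb Z.\tag{7}$$

Fix $I\subsetneq[k]$ and an injection $\sigma:I\to[k-1]$. The factors of (4) with $a\in J$ are constant on $M'$. List the other indices as $I\setminus J=\{a_1,\dots,a_t\}$, and for $0\le i\le t$ put

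$$R_i(x)=\prod_{l=1}^if\big(u_{a_l\sigma(a_l)}(x)\big),\qquad Z_i=\frac1{|M'|}\sum_{x\in M'}R_i(x).$$

Thus $Z_0=1$. For $i\ge1$, condition on the random choices for the colors $\sigma(a_1),\dots,\sigma(a_{i-1})$, and suppose that $Z_{i-1}\ge1/2$. The numbers

$$w_z=\frac1{|M'|Z_{i-1}}\sum_{x\in M':\ x_{a_i}=z}R_{i-1}(x)$$

are now fixed and form a probability distribution. By (7), they are at most $2L^{2dk}/s$. Moreover,

$$\frac{Z_i}{Z_{i-1}}=\sum_zw_z\,f\big(z\theta_{\sigma(a_i)}+\varphi_{a_i\sigma(a_i)}\big).$$

The choices for the color $\sigma(a_i)$ are independent of the conditioning. By Lemma 2(b), this ratio lies within $1/L$ of 1, except with probability at most $L^{O(1)}s^{-2k}=L^{O(1)}m^{-2}$. As long as no exception has occurred, $Z_i\ge(1-1/L)^k\ge1/2$, so the argument applies to the next index. If no exception occurs at all, then $|Z_t-1|\le2k/L=\varepsilon/2$.

Take a union bound over the $O(1)$ choices of $I$, $\sigma$ and $i$. The restriction of a uniformly random injection on $I$ is a uniformly random injection on $I\cap J$. Hence, except with probability $L^{O(1)}m^{-2}$, we have for all $I\subsetneq[k]$

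$$\Big|\frac1{|M'|}\sum_{x\in M'}\nu_I(x)-y_{I\cap J}\Big|\le\frac\varepsilon2\,y_{I\cap J},$$

where $y_{I\cap J}\ge0$ is the constant value of $\nu_{I\cap J}$ on $M'$. Since $|\eta_I+\varepsilon|\le2$, these estimates and (5) give

$$\frac{\mu(M')}{|M'|}\ \ge\ \sum_{I\subsetneq[k]}\big((\eta_I+\varepsilon)\,y_{I\cap J}-\varepsilon\,y_{I\cap J}\big)\ =\ y_J\ \ge\ 0 .$$

This proves (6).

Since $|\mu|\le L^{O(1)}$, it follows that

$$\mathbb E[\max\{0,-\mu(M')\}]\ \le\ L^{O(1)}\,\frac{|M'|}{m^2}\ \le\ L^{O(1)}\sum_{i=m-|M'|+1}^{m}\frac1{i^2}.$$

Repeat the construction on $M\setminus M'$, with its own cardinality in place of $m$, until nothing is left. The negative part is subadditive, the ranges of $i$ for the different pieces are disjoint, and $\sum_{i\ge1}i^{-2}<2$. The lemma follows. □

### 3.3 Proof of Theorem 2

Suppose that

$$c(x)-\frac1\alpha=\sum_{i=1}^r\lambda_i(c)\,h_i(x)\tag{8}$$

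for all tests $c$ and all $x\in X$, with $\lambda_i,h_i\ge0$. Discard zero terms and scale so that $\max_xh_i(x)=1$. Then $\lambda_i(c)\le k^2$ for every test $c$.

Substitute the random test (3) in (8), multiply by $\mu(x)$, sum over $X$ and take expectations. Choose $L=\lceil C'\alpha\rceil$, where $C'$ is a sufficiently large constant depending on $k$. By Lemma 3, the left side becomes at most

$$|X|\Big(O(1/L)-\frac1\alpha\Big)\le-\frac{|X|}{2\alpha}.$$

On the right side we use

$$\sum_{x\in X}\mu(x)h_i(x)=\int_0^1\mu\big(\{x\in X:h_i(x)>t\}\big)\,dt .$$

The sets in the integral do not depend on the random choices. By Lemma 4 and $0\le\lambda_i\le k^2$, each of the $r$ terms therefore has expectation at least $-L^{O(1)}$. Thus $rL^{O(1)}\ge|X|/(2\alpha)$. Since $L\le(2\alpha)^{O(1)}$, the theorem follows. □

## 4 The Size of the Context-Free Grammar Polytope

We can now match Theorem 1 from below. This is our main result.

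**Theorem 3.** *In each of the following statements, the grammar can be chosen unambiguous and in Chomsky Normal Form.*

*(i) There are a grammar $G$ over $\{0,1\}$ and constants $C,n_0$ such that, for all $n\ge n_0$ and $\alpha\ge1$,*

$$\operatorname{xc}_\alpha(\mathcal P_n(G))\ \ge\ \frac{n^3}{(2\alpha)^C}.$$

*(ii) There are constants $C,g_0,n_0$ such that for every $g\ge g_0$ some grammar $G$, with at most $g$ productions and at most $g$ letters, satisfies*

$$\operatorname{xc}_\alpha(\mathcal P_n(G))\ \ge\ \frac{g\,n^3}{(2\alpha)^C}\tag{9}$$

*for all $n\ge n_0$ and $\alpha\ge1$.*

*(iii) For every integer $\kappa\ge1$ there are constants $C,g_0,n_0$ such that, whenever $n\ge n_0$ and $g_0\le g\le n^\kappa$, some grammar $G$ over $\{0,1\}$ with at most $g$ productions satisfies (9) for all $\alpha\ge1$.*

*Proof.* Say that $G$ *displays* a set $X\subseteq\mathbb Z^k$ at length $n$ if there are a bijection $w\mapsto x(w)$ from $L_G\cap\Sigma^n$ to $X$ and pairwise disjoint sets $R_\ell\subseteq[n]\times\Sigma$, for $\ell\in\mathcal F_k$, such that:

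- each word $w\in L_G\cap\Sigma^n$ has exactly one pair $(i,w_i)$ in each $R_\ell$;
- this pair determines the value $\ell(x(w))$.

Given a test on $X$, assign cost 1 to the pairs in $R_\ell$ whose value lies in $B_\ell$, and cost 0 to all other pairs. The cost of a word $w$ is then $c(x(w))$. For $|X|\ge2$, Lemma 1 and Theorem 2 give

$$\operatorname{xc}_\alpha(\mathcal P_n(G))\ \ge\ \frac{|X|}{2\,(2\alpha)^{C_k}}.$$

Constant factors can be absorbed in the exponent, because $2\alpha\ge2$. So it suffices to display $\Omega(n^3)$ points for (i), and $\Omega(gn^3)$ points for (ii) and (iii).

*A common template.* Let $k\ge3$, and let $T$ be a finite set of *tags* $\tau=(x_4,\dots,x_k)$. For $k=3$ there is a single empty tag. We use a filler letter $o$ and marker letters, written $\#$ with subscripts.

For each tag we will specify words $U_0^\tau,\dots,U_3^\tau$ whose lengths do not depend on $\tau$. The word $U_0^\tau$ determines $\tau$, and $U_a^\tau$ begins with $\#_a$ for $a=1,2,3$. All other markers in these words differ from $\#_1,\#_2,\#_3,\#_{12},\#_{13},\#_{23}$. The productions are, for $\tau\in T$,

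$$\begin{aligned}
S_0&\to U_0^\tau\,A_\tau\,\#_{13}\,E, &\qquad A_\tau&\to o\,A_\tau\,o\ \mid\ U_1^\tau\,B\,U_2^\tau\,D\,U_3^\tau,\\
B&\to o\,B\,o\ \mid\ o\,\#_{12}\,o, & D&\to o\,D\,o\ \mid\ o\,\#_{23}\,o,\\
E&\to o\,E\ \mid\ o\,o .
\end{aligned}$$

They generate, each with a unique parse tree, the words

$$U_0^\tau\ o^i\ U_1^\tau\ o^j\,\#_{12}\,o^j\ U_2^\tau\ o^l\,\#_{23}\,o^l\ U_3^\tau\ o^i\,\#_{13}\ o^h$$

with $i\ge0$, $j,l\ge1$ and $h\ge2$. Assign to such a word the point $x=(x_1,x_2,x_3,\tau)$, where

$$x_1=i,\qquad x_2=i+2j,\qquad x_3=i+2j+2l .$$

On the words of length $n$ this map is injective. Let $X$ be its image. Up to additive constants that do not depend on the word, six markers stand at the following positions.

| marker | $\#_1$ | $\#_2$ | $\#_3$ | $\#_{12}$ | $\#_{23}$ | $\#_{13}$ |
|---|---|---|---|---|---|---|
| position | $x_1$ | $x_2$ | $x_3$ | $(x_1+x_2)/2$ | $(x_2+x_3)/2$ | $x_1+x_3$ |

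This takes care of the six forms in $x_1,x_2,x_3$. Let $\lambda=\sum_a|U_a^\tau|$. If $\lambda\le n/2-5$, then every tag and all $1\le i,j,l\le n/12$ give a word of length $n$ for a suitable $h$. In that case

$$|X|\ge|T|\,\lfloor n/12\rfloor^3.\tag{10}$$

*Two letters and normal form.* Suppose the alphabet has $\beta$ letters. In all productions, replace the $a$-th letter by $0^{a-1}10^{\beta-a}$. Then replace each production of $S_0$ by $\beta$ copies, with $0,1,\dots,\beta-1$ zeros appended. The new grammar is unambiguous, and its words of length $n$ correspond bijectively to the old words of length $\lfloor n/\beta\rfloor$. An old word has letter $a$ at position $i$ exactly when the new word has a 1 at position $\beta(i-1)+a$. So the same set $X$ is displayed.

In each case below, every right-hand side has length between 2 and a constant depending on $k$. We reach Chomsky Normal Form by introducing one non-terminal per letter and splitting the right-hand sides with fresh non-terminals. This preserves unambiguity and multiplies the size by a constant depending on $k$.

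*Part (i).* Take $k=3$, let $U_0$ be empty, and let $U_a=\#_a$ for $a=1,2,3$. This is a fixed grammar over seven letters. Apply (10) at length $\lfloor n/7\rfloor$ and pass to two letters.

*Part (ii).* Take $k=4$ and $T=[t]$. With four new letters for each tag, put

$$U_0^\tau=\#_4^\tau,\qquad U_a^\tau=\#_a\,\#_{a4}^\tau\quad(a=1,2,3).$$

The letter $\#_4^\tau$ determines $x_4=\tau$. The letter $\#_{a4}^\tau$ determines $x_4$ and its position determines $x_a$, so together they determine $x_a+x_4$. Hence $X$ is displayed. The grammar has $O(t)$ productions and letters, so we may take $t=\Omega(g)$. Since $\lambda=7$, inequality (10) applies for all large $n$.

*Part (iii).* Take $k=\kappa+4$; constants may now depend on $\kappa$. The alphabet consists of $o$ and one marker $\#_\ell$ for each $\ell\in\mathcal F_k$, including the six above. Its size $\beta$ is a constant. Put

$$n'=\lfloor n/\beta\rfloor,\qquad t=\lfloor g/C'\rfloor,\qquad q=\min\{t,\lfloor n'/(8k^2)\rfloor\},$$

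where $C'$ is a large constant and $g_0\ge C'$. For large $n$ we have $t\le q^{\kappa+1}$, because either $q=t$, or $q=\Omega(n)$ while $t\le n^\kappa$. Choose any $T\subseteq[q]^{\kappa+1}$ with $|T|=t$.

For a form $\ell$ and $1\le z\le2q$, define the *window*

$$\langle\ell,z\rangle=o^z\,\#_\ell\,o^{2q+1-z}.$$

Its length does not depend on $z$. Let $U_0^\tau$ be the concatenation, in a fixed order, of the windows $\langle\ell,\ell(\tau)\rangle$ for the forms $\ell$ that involve only $x_4,\dots,x_k$. For $a=1,2,3$, write $\ell_{ab}$ for the form $x_a+x_b$ and put

$$U_a^\tau=\#_a\,\langle\ell_{a4},x_4\rangle\cdots\langle\ell_{ak},x_k\rangle .$$

The marker of each window stands at position $\ell(x)$ plus a constant, where $\ell$ is the form of that window. Hence $X$ is displayed at length $n'$. Also $\lambda\le k^2(2q+2)+3\le n'/2-5$ for large $n$, so (10) gives $|X|=\Omega(gn^3)$.

To keep the right-hand sides short, replace each run $o^z$ with $z\ge2$ in a window by a non-terminal $O_z$. Its production is $O_2\to oo$, or $O_z\to o\,O_{z-1}$ for $3\le z\le2q$. The grammar then has $O(t+q)=O(t)$ productions of bounded length. After passing to two letters and to normal form, it has at most $g$ productions if $C'$ is large enough. □

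Theorems 1 and 3(ii) together determine the worst case.

**Corollary 1.** *Fix $\alpha\ge1$. For all sufficiently large $g$ and $n$, the maxima of $\operatorname{xc}(\mathcal P_n(G))$ and of $\operatorname{xc}_\alpha(\mathcal P_n(G))$, taken over grammars in Chomsky Normal Form with at most $g$ productions and any alphabet, are both $\Theta(gn^3)$.*

## 5 Implication for Bracketed Expressions

The grammars above were designed for the proof. We now turn to correctly bracketed expressions, the running example of [13]. For even $n$, let $\mathcal B_\kappa(n)$ be the word polytope of the correctly bracketed words of length $n$ with $\kappa$ kinds of brackets.

With one kind of brackets, as in [13], linear size suffices. Let $y_i$ indicate an opening bracket at position $i$. The words are the integer solutions of $0\le y_i\le1$ and $\sum_{i\le j}y_i\ge\lceil j/2\rceil$ for $j\in[n]$, with equality for $j=n$. This system has an interval matrix, which is totally unimodular, so it is exact. A second kind of brackets changes the answer.

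**Theorem 4.** *For every fixed $\kappa\ge2$ and even $n\to\infty$, $\operatorname{xc}(\mathcal B_\kappa(n))=\Theta(n^3)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound we may assume $\kappa=2$, since $\mathcal B_2(n)$ is a face of $\mathcal B_\kappa(n)$.

Write $p$ for an opening bracket and $\bar p$ for the closing bracket of the same kind. Deleting a factor $p\bar p$ does not affect whether a word is correct. A correct word contains no *clash*, that is, no factor $q\bar p$ with $q\ne p$.

A *pattern* is a sequence of domains, one for each position, and a *filling* picks a letter from each domain. We write a one-letter domain as that letter. The correct fillings of a pattern are the vertices of a face of the word polytope.

*Step 1: four kinds of brackets.* Call the kinds $r,s,t,e$, and let $m\ge2$. For distinct $p,q\in\{r,s,t\}$ define the patterns

$$V(p,q)=\{\bar p,q\}^m,\qquad W(p)=p^{2m+1}\,\{\bar p,e\}^{2m}\,\{e,\bar e\}^{2m}\,\bar p .$$

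Consider the following pattern of length $24m+6$:

$$W(r)\ V(r,s)\ W(s)\ \bar s^{\,m}\ V(s,t)\ W(t)\ \bar t^{\,m}\ V(t,r)\ \bar r^{\,m}.\tag{11}$$

A correct filling has no clash, so it fills each $V(p,q)$ with a word $\bar p^{\,x}q^{m-x}$. Let $x_1,x_2,x_3$ be the three values of $x$, from left to right. For the same reason, the block $\{\bar p,e\}^{2m}$ of $W(p)$ is filled with $\bar p^{\,2m-z_p}e^{z_p}$ for some $z_p$. Counting the opening and closing brackets of kinds $r$, $s$ and $t$ gives

$$z_r=x_1+x_3,\qquad z_s=x_1+x_2,\qquad z_t=x_2+x_3.\tag{12}$$

Conversely, take any even $x_1,x_2,x_3$ between 0 and $m$, and define $z_r,z_s,z_t$ by (12). Fill the block $\{e,\bar e\}^{2m}$ of $W(p)$ with $\bar e^{\,z_p}(e\bar e)^{m-z_p/2}$. Then $W(p)$ reduces to $p^{z_p}$, and the whole word reduces to the empty word. So the set $X$ of triples that arise from correct fillings has at least $(m/2)^3$ elements.

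In a block filled with closing brackets followed by opening brackets, let $y_i$ indicate a closing bracket at position $i$. Put $y_0=1$, and $y_i=0$ beyond the block. Then $y_i-y_{i+1}$ indicates that there are exactly $i$ closing brackets. By (12), the face defined by (11) therefore maps affinely onto

$$\mathcal S(X)=\operatorname{conv}\Big\{\big(\mathbf 1[\ell(x)=z]\big)_{\ell\in\mathcal F_3,\ 0\le z\le2m}\ :\ x\in X\Big\}.$$

Every test on $X$ is a 0/1 cost on $\mathcal S(X)$. Lemma 1 and Theorem 2, with $\alpha=1$, give $\operatorname{xc}(\mathcal S(X))=\Omega(m^3)$.

*Step 2: from four kinds to two.* Call the two kinds $a$ and $b$. For a word $u$ of opening brackets, let $\bar u$ be the word that closes it, and let $u^*$ be the reversal of $u$ with $a$ and $b$ exchanged. Assign distinct words $\omega_p\in\{a,b\}^2$ to the four kinds $p$, and put

$$h(p)=\omega_p\,a\,\omega_p^*,\qquad h(\bar p)=\overline{h(p)} .$$

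The words $h(p)$ are distinct and have equal length. Hence $h(q)h(\bar p)$ reduces to the empty word if $p=q$, and leads to a clash otherwise. By induction on the length, a word is correct if and only if its image under $h$ is correct.

In (11), replace each fixed letter by its image under $h$. Every other domain has the form $\{q,\bar p\}$, possibly with $p=q$. For such a domain define two words of length 5,

$$u=\omega_q^*\,\omega_p\,a,\qquad v=\omega_p^*\,\omega_q\,a .$$

Since $v_1\dots v_4=(u_1\dots u_4)^*$, we have

$$v_j\ne u_{5-j}\qquad\text{for }1\le j\le4.\tag{13}$$

Replace the domain by the following pattern of length 21:

$$\omega_q\,a\ \ u\ \ D_1\cdots D_5\ \ \bar v\ \ \overline{\omega_p\,a},\qquad\text{where }D_j=\{v_j,\overline{u_{6-j}}\}.$$

By (13), an opening bracket in $D_j$ followed by a closing bracket in $D_{j+1}$ is a clash. So a correct filling puts $j$ closing brackets and then $5-j$ opening brackets into $D_1\cdots D_5$, for some $0\le j\le5$. The filled pattern then reduces to

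$$\omega_q\,a\ \ u_1\cdots u_{5-j}\ \ \overline{v_1\cdots v_j}\ \ \overline{\omega_p\,a}.$$

For $1\le j\le4$ this contains the factor $u_{5-j}\overline{v_j}$, which is a clash by (13). For $j=0$ it reduces to $h(q)$, and for $j=5$ it reduces to $h(\bar p)$.

The correct fillings of the new pattern thus correspond bijectively to those of (11), and each original choice can be read from the position $D_1$. The new face therefore maps affinely onto the old one, and hence onto $\mathcal S(X)$.

The new pattern has even length at most $21(24m+6)$. Choose $m=\Theta(n)$ so that this is at most $n$, and pad the pattern to length $n$ with fixed pairs $a\bar a$. We obtain $\operatorname{xc}(\mathcal B_2(n))\ge\operatorname{xc}(\mathcal S(X))=\Omega(n^3)$. □

## 6 Conclusion

The linearization that Pesant et al. proved exact is also as small as possible in the worst case, up to a constant factor. Tolerating a fixed integrality gap saves at most another constant factor. The cubic dependence on $n$ already occurs for a fixed unambiguous grammar over two letters and, for exact linearizations, for expressions with two kinds of brackets.

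Our bounds concern linear programs that may depend on the grammar and on $n$, but not on the costs. Particular grammars can have much smaller linearizations, and it would be useful to characterize them. We have not determined the best exponent $C$ in the trade-off between size and gap, nor the worst case over a fixed alphabet when the grammar is superpolynomially large.
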